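# THE MINIMAL DISPLACEMENT OF W-MAPPINGS AND INCONSISTENT SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $W$-mapping of nonexpansive mappings $S_1,S_2,\dots$ that need not have a common fixed point. Suppose that the products $w_i=\gamma_1\cdots\gamma_i$ of the weights $\gamma_i\in(0,1)$ tend to zero, and that $\sum_i w_i\|S_io-o\|<\infty$ for some point $o$. In a Banach space with a strictly convex dual, we prove that $\inf_x\|Wx-x\|$ is the distance from the origin to $\sum_i w_i\operatorname{ran}(S_i-I)$. This property characterizes such spaces, and no weaker bound on $\|S_io-o\|$ suffices. We deduce a zero displacement theorem for strongly nonexpansive mappings in these spaces. In Hilbert spaces, for a constant resolvent parameter and regular viscosity weights, we determine when the residuals of an algorithm for a possibly inconsistent system of generalized equilibrium problems tend to zero.

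**Keywords.** $W$-mapping; Generalized equilibrium problem; Minimal displacement; Asymptotic regularity; Strictly convex dual.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25, 46B20.

## 1. Introduction

Let $\mathscr C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$. Given $\Upsilon:\mathscr C\times\mathscr C\to\mathbb R$ and $A:\mathscr C\to\mathscr H$, the *generalized equilibrium problem* asks for a point of
$$GEP(\Upsilon,A)=\{x\in\mathscr C:\Upsilon(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in\mathscr C\}.$$

In 2001, Shimoji and Takahashi [2] combined nonexpansive mappings $S_1,S_2,\dots$ and weights $0<\gamma_i\le l<1$ into nested mappings $W_n$ (see Definition 2.2). They proved that, in a strictly convex Banach space and in the presence of a common fixed point, $W_n$ converges to a mapping $W$ with $Fix(W)=\bigcap_iFix(S_i)$. Sulaver [4] recently showed, in Hilbert spaces and again with a common fixed point, that $\gamma_1\cdots\gamma_n\to0$ is the exact condition on the weights.

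In 2018, extending work of Zhang and Hao [3], Abkar, Shekarbaigi and Aghamohammadi [1] considered the algorithm
$$\begin{cases}\Upsilon_j(u_{n,j},y)+\langle A_jx_n,y-u_{n,j}\rangle+\frac1{r_n}\langle y-u_{n,j},u_{n,j}-x_n\rangle\ge0,\quad\forall y\in\mathscr C,\ 1\le j\le k,\\ \omega_n=\frac1k\sum_{j=1}^ku_{n,j},\\ x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n\big),\end{cases}\tag{1.1}$$
where $f$ is a contraction. Their convergence theorem assumes that all the equilibrium and fixed point problems have a common solution.

We ask what remains without this assumption. For $r_n\equiv r$, the algorithm is driven by
$$\Phi=W\circ\frac1k\sum_{j=1}^kT_j,\tag{1.2}$$
where $T_j$ is the step $x_n\mapsto u_{n,j}$. For a mapping $V:\mathscr C\to\mathscr C$, write
$$R(V)=\{Vx-x:x\in\mathscr C\},\qquad\tau(V)=\inf_{x\in\mathscr C}\|Vx-x\|.$$
Can the *minimal displacement* $\tau(\Phi)$ be computed from the individual problems? Does it vanish when each of them is solvable on its own?

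Much is known for finitely many mappings in a Hilbert space. In 2003, Bauschke [5] proved the zero displacement conjecture: a composition of projections is asymptotically regular, even if the sets do not meet. This was extended to asymptotically regular firmly nonexpansive mappings in [6]. Subsequently, Bauschke and Moursi [7] proved that
$$\overline{R(V_1\cdots V_m)}=\overline{R(V_1)+\cdots+R(V_m)}\tag{1.3}$$
for averaged self-mappings of $\mathscr H$, together with a formula for convex combinations. Sipoș [9] obtained a zero displacement theorem for a supercoercive subclass of the strongly nonexpansive mappings. These results rest on monotone operator theory, in particular on the Brézis–Haraux theorem [8].

For a single mapping, the convexity and the minimum property of $\overline{R(V)}$ go back to Pazy [10] and, under smoothness assumptions on a Banach space, to Reich [11]. Reich [12] also studied ranges of sums of accretive operators under additional hypotheses. We know of no version of (1.3) outside Hilbert spaces, or for an infinite nested composition.

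In this paper, we compute $\tau(\Phi)$ under a summability condition on the $S_i$, in every Banach space with a strictly convex dual (Theorem 3.1). We show that the formula fails in every other Banach space (Theorem 3.2), and that the summability condition is sharp (Proposition 3.3). Thus strict convexity of the dual plays the role in the inconsistent case that strict convexity of the space plays in [2]. Even in a Hilbert space, we obtain (1.3) for all strongly nonexpansive mappings.

Our proof does not use monotone operators. It starts from the functional of Kohlberg and Neyman [13], in the horofunction form given by Gaubert and Vigeral [14]. The new step is to carry this functional through every level of the nested mapping.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $\mathscr C\subset X$ is nonempty, closed and convex. The dual $X^*$ is *strictly convex* if $\|\varphi\|=\|\psi\|=1$ and $\|\varphi+\psi\|=2$ imply $\varphi=\psi$. For a reflexive space, this is equivalent to smoothness of $X$.

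A nonexpansive mapping $V:\mathscr C\to\mathscr C$ is called

(1) *averaged* if $V=(1-\lambda)I+\lambda V'$ with $0<\lambda<1$ and $V':\mathscr C\to X$ nonexpansive;

(2) *firmly nonexpansive* [16] if $\|Vx-Vy\|\le\|(1-t)(x-y)+t(Vx-Vy)\|$ for all $x,y\in\mathscr C$ and $t\in[0,1]$;

(3) *strongly nonexpansive* [17] if $(a_n-b_n)-(Va_n-Vb_n)\to0$ whenever $\{a_n-b_n\}$ is bounded and $\|a_n-b_n\|-\|Va_n-Vb_n\|\to0$.

We call $V$ *tame* if it has at least one of these properties. For $\varphi\in X^*$, put
$$\chi_V(\varphi)=\inf_{z\in\mathscr C}\varphi(Vz-z)\in[-\infty,\infty).$$

In a Hilbert space, bifunctions are assumed to satisfy the usual conditions:

**(C1)** $\Upsilon(x,x)=0$;

**(C2)** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;

**(C3)** $\limsup_{t\downarrow0}\Upsilon(tz+(1-t)x,y)\le\Upsilon(x,y)$;

**(C4)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [19, 20] *Assume (C1)–(C4) and let $r>0$. For each $x\in\mathscr H$, there is exactly one $z=J_r^\Upsilon x\in\mathscr C$ with $\Upsilon(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in\mathscr C$. The mapping $J_r^\Upsilon$ is firmly nonexpansive.*

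**Definition 2.2.** [2] Given nonexpansive mappings $S_i:\mathscr C\to\mathscr C$ and weights $\gamma_i\in(0,1]$, set
$$U_{n,n+1}=I,\qquad U_{n,i}=(1-\gamma_i)I+\gamma_iS_iU_{n,i+1}\quad(1\le i\le n),\qquad W_n=U_{n,1}.$$

Put $w_0=1$ and $w_i=\gamma_1\cdots\gamma_i$. In place of a common fixed point, we assume:

**(W1)** $w_n\to0$;

**(W2)** $\sum_iw_i\|S_io-o\|<\infty$ for some $o\in\mathscr C$.

After a translation, **we always take $o=0\in\mathscr C$**. We write $t_n=\sum_{i>n}w_i\|S_i0\|$.

**Lemma 2.3.** *Under (W1) and (W2), the pointwise limits $U_i=\lim_nU_{n,i}$ exist, are nonexpansive, and satisfy $U_i=(1-\gamma_i)I+\gamma_iS_iU_{i+1}$. With $W=U_1$, we have*
$$w_n\|U_{n+1}0\|\le t_n,\qquad\|Wx-W_nx\|\le t_n+2w_n\|x\|,\tag{2.1}$$
$$Wx-x=\sum_{i=1}^\infty w_i\,(S_iU_{i+1}x-U_{i+1}x).\tag{2.2}$$

*Proof.* Iterating $\|U_{m,i}0\|\le\gamma_i(\|S_i0\|+\|U_{m,i+1}0\|)$ gives $w_n\|U_{m,n+1}0\|\le t_n$. Hence, for $m>n\ge i$,
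$$w_{i-1}\|U_{m,i}x-U_{n,i}x\|\le w_n\|U_{m,n+1}x-x\|\le t_n+2w_n\|x\|.$$
This proves convergence and (2.1), and the recursion passes to the limit. It can be written as
$$w_{i-1}(U_ix-x)-w_i(U_{i+1}x-x)=w_i(S_iU_{i+1}x-U_{i+1}x).$$
Since $w_n(U_{n+1}x-x)\to0$, summation gives (2.2). □

**Lemma 2.4.** [17, 18] *Let $V:\mathscr C\to\mathscr C$ be strongly nonexpansive, or averaged with $V'(\mathscr C)\subset\mathscr C$. Then, for every $x\in\mathscr C$,*
$$\lim_n\|V^{n+1}x-V^nx\|=\lim_n\|V^nx\|/n.$$

The common value is $\tau(V)$. Indeed, the left side is at least $\tau(V)$, while
$$\|V^nx-x\|\le2\|x-z\|+n\|Vz-z\|,\quad\forall z\in\mathscr C.\tag{2.3}$$

**Lemma 2.5.** [21] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-s_n)a_n+s_n\delta_n+\eta_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, $\eta_n\ge0$ and $\sum\eta_n<\infty$. If $\limsup\delta_n\le L$ with $L\ge0$, then $\limsup a_n\le L$.*

The usual statement has $L=0$. Applying it to $(a_n-L)^+$ gives the general case.

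In the rest of this section, **$X^*$ is strictly convex**. The next lemma is a functional form of an idea behind Vlasov's characterization of such spaces by nested balls [15].

**Lemma 2.6.** *Let $h:X\to\mathbb R$ be convex and $1$-Lipschitz, with $h(0)=0$. Suppose that $\|z_m\|\to\infty$ and $h(z_m)/\|z_m\|\to-1$. Then $h=-\varphi$ for some $\varphi\in X^*$ of norm one.*

*Proof.* The function $h$ has a subgradient at every point. If $-\varphi\in\partial h(y)$, then $\|\varphi\|\le1$ and $\varphi(z_m)\ge\varphi(y)+h(y)-h(z_m)$. Hence $\varphi(z_m)/\|z_m\|\to1$. Any two such functionals, taken at any two points, therefore have a sum of norm $2$, so they coincide. Thus a single $-\varphi$ is a subgradient everywhere, and $h=-\varphi$. □

Fix a free ultrafilter on $\mathbb N$, and let $\operatorname{Lim}$ denote the limit along it, with values in $[-\infty,\infty]$. For a sequence $\mathbf x=\{x_n\}$ in $\mathscr C$, define
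$$h_{\mathbf x}(z)=\operatorname{Lim}\,(\|x_n-z\|-\|x_n\|),\quad z\in X.$$
This function is convex and $1$-Lipschitz, and it vanishes at $0$. We say that $\mathbf x$ *has direction* $\varphi\in X^*$ if $h_{\mathbf x}=-\varphi$ and there are points
$$z_m\in\mathscr C\quad\text{with}\quad\|z_m\|\to\infty,\quad\varphi(z_m)/\|z_m\|\to1.\tag{2.4}$$
In that case $\|\varphi\|=1$. Mappings and convex combinations act on sequences term by term.

**Lemma 2.7.** *Let $\mathbf x^1,\dots,\mathbf x^m$ have directions $\varphi_1,\dots,\varphi_m$, and let $\mathbf y=\sum_j\lambda_j\mathbf x^j$, where $\lambda_j>0$ and $\sum_j\lambda_j=1$. If*
$$\Delta:=\operatorname{Lim}\Big(\sum_j\lambda_j\|x_n^j\|-\|y_n\|\Big)<\infty,$$
*then $\varphi_1=\cdots=\varphi_m$, and this functional is the direction of $\mathbf y$.*

*Proof.* For arbitrary $v_j\in X$, the triangle inequality gives
$$h_{\mathbf y}\Big(\sum_j\lambda_jv_j\Big)\le\Delta-\sum_j\lambda_j\varphi_j(v_j).$$
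For $i\ne j$, take $v_i=v/\lambda_i$, $v_j=-v/\lambda_j$, and all other vectors zero. We get $(\varphi_i-\varphi_j)(v)\le\Delta$ for every $v\in X$, so $\varphi_i=\varphi_j=:\varphi$.

Taking all the $v_j$ equal shows that the convex function $h_{\mathbf y}+\varphi$ is bounded above on $X$. It is therefore constant, and it vanishes at $0$. □

**Lemma 2.8.** *Let $\mathbf x$ have direction $\varphi$, and let $V:\mathscr C\to\mathscr C$ be nonexpansive. Suppose that $e:=\operatorname{Lim}(\|Vx_n\|-\|x_n\|)>-\infty$. Then $V\mathbf x$ has a direction $\psi$, and*
$$\psi(Vz)-\varphi(z)\ge e,\quad\forall z\in\mathscr C.\tag{2.5}$$
*If $V$ is tame, then $\psi=\varphi$.*

*Proof.* Note that $e\le\|V0\|$. Since $\|Vx_n-Vz\|\le\|x_n-z\|$, we have
$$h_{V\mathbf x}(Vz)+e\le-\varphi(z),\quad\forall z\in\mathscr C.\tag{2.6}$$
For the points $z_m$ in (2.4), it follows that
$$\varphi(z_m)+e\le-h_{V\mathbf x}(Vz_m)\le\|Vz_m\|\le\|z_m\|+\|V0\|.$$
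All four quantities are asymptotic to $\|z_m\|$. Lemma 2.6, applied with the points $Vz_m\in\mathscr C$, shows that $V\mathbf x$ has a direction $\psi$. Now (2.6) is (2.5).

Suppose that $V$ is firmly nonexpansive. Taking $y=0$ and $t=\frac12$ in the definition, we obtain
$$\|Vx_n\|\le\big\|\tfrac12(x_n+Vx_n)\big\|+\tfrac32\|V0\|.$$
So Lemma 2.7 applies to $\frac12(\mathbf x+V\mathbf x)$ with $\Delta\le\frac32\|V0\|-\frac e2$, and $\psi=\varphi$.

Next, suppose that $V$ is averaged or strongly nonexpansive. By (2.5), the number $c=\inf_{z\in\mathscr C}(\psi(Vz)-\varphi(z))$ is finite. Choose $a_n\in\mathscr C$ with $\psi(Va_n)-\varphi(a_n)\le c+1/n$. Then choose $m$ so large that $\|z_m-a_n\|\ge1$ and the unit vector $u_n=(z_m-a_n)/\|z_m-a_n\|$ satisfies $\varphi(u_n)\ge1-1/n$. By convexity, $a_n+u_n\in\mathscr C$. The vector $d_n=V(a_n+u_n)-Va_n$ satisfies
$$1\ge\|d_n\|\ge\psi(d_n)\ge\varphi(u_n)-\frac1n\ge1-\frac2n.$$
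If $V$ is strongly nonexpansive, then $d_n-u_n\to0$. If $V$ is averaged, then $\psi(d_n)\le(1-\lambda)\psi(u_n)+\lambda$. In both cases $\psi(u_n)\to1$. Hence $\|\varphi+\psi\|=2$, and $\psi=\varphi$. □

The construction in the last lemma of this section comes from [13, 14].

**Lemma 2.9.** *Let $\Phi:\mathscr C\to\mathscr C$ be nonexpansive, with $\tau=\tau(\Phi)>0$. There is a sequence $\mathbf x$ such that $\mathbf x$ and $\Phi\mathbf x$ have the same direction and $\|\Phi x_n\|-\|x_n\|\to\tau$.*

*Proof.* Let $x_n$ be the fixed point of the contraction $\frac n{n+1}\Phi$. Then $\Phi x_n=(1+\frac1n)x_n$, so
$$\|\Phi x_n\|-\|x_n\|=\|x_n\|/n=\|\Phi x_n-x_n\|\ge\tau.$$
For $z\in\mathscr C$, we have
$$\Big(1+\frac1n\Big)\|x_n-z\|=\Big\|\Phi x_n-z-\frac zn\Big\|\le\|x_n-z\|+\|\Phi z-z\|+\frac{\|z\|}n.$$
Hence $\limsup\|x_n\|/n\le\|\Phi z-z\|$, and so $\|x_n\|/n\to\tau$. Moreover,
$$\|x_n-\Phi z\|\le\frac n{n+1}\|x_n-z\|+\frac{\|\Phi z\|}{n+1},$$
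which gives $h_{\mathbf x}(\Phi z)\le h_{\mathbf x}(z)-\tau$.

For $z_m=\Phi^m0$, we thus have $\|z_m\|\ge-h_{\mathbf x}(z_m)\ge m\tau$. On the other hand, $\limsup\|z_m\|/m\le\tau$ by (2.3). By Lemma 2.6, $\mathbf x$ has a direction, and by Lemma 2.8 so does $\Phi\mathbf x$. The two directions agree by Lemma 2.7, because $\Delta=0$ for $\frac12(\mathbf x+\Phi\mathbf x)$. □

## 3. Main Results

**Theorem 3.1.** *Let $\mathscr C$ be a nonempty closed convex subset of a Banach space $X$ whose dual is strictly convex. Let $S_i:\mathscr C\to\mathscr C$ be nonexpansive and $\gamma_i\in(0,1]$, and assume (W1) and (W2). Suppose that, for each $i\ge2$, either $\gamma_i<1$ or $S_i$ is tame. Let $T_1,\dots,T_k:\mathscr C\to\mathscr C$ be tame, define $\Phi$ by (1.2), and put*
$$\Sigma=\sum_{i=1}^\infty w_iR(S_i)+\frac1k\sum_{j=1}^kR(T_j),$$
*where the infinite sum consists of all norm-convergent series $\sum_iw_iv_i$ with $v_i\in R(S_i)$. Then*
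$$\tau(\Phi)=\operatorname{dist}(0,\Sigma)=\max_{\|\varphi\|\le1}\Big(\sum_{i=1}^\infty w_i\chi_{S_i}(\varphi)+\frac1k\sum_{j=1}^k\chi_{T_j}(\varphi)\Big).\tag{3.1}$$
*In particular,*
$$\tau(\Phi)\le\sum_{i=1}^\infty w_i\tau(S_i)+\frac1k\sum_{j=1}^k\tau(T_j).\tag{3.2}$$
*If $\mathscr C=X$, then $\overline{R(\Phi)}=\overline\Sigma$, and this set is convex.*

*Proof.* Denote the expression being maximized by $\Psi(\varphi)$. It is well defined in $[-\infty,\infty)$, since $\chi_{S_i}(\varphi)\le\|S_i0\|$. By (2.2), $R(\Phi)\subset\Sigma$. Also $\Psi(\varphi)\le\varphi(v)$ for every $v\in\Sigma$. Therefore, for $\|\varphi\|\le1$,
$$\Psi(\varphi)\le\operatorname{dist}(0,\operatorname{conv}\Sigma)\le\operatorname{dist}(0,\Sigma)\le\tau(\Phi)=:\tau.\tag{3.3}$$
It suffices to find $\varphi$ with $\Psi(\varphi)\ge\tau$. If $\tau=0$, take $\varphi=0$.

Suppose that $\tau>0$. Let $\mathbf x$ be the sequence of Lemma 2.9, and let $\varphi$ be its direction. For a sequence $\mathbf y$ in $\mathscr C$, put
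$$\ell(\mathbf y)=\operatorname{Lim}(\|y_n\|-\|x_n\|).$$
Then $\ell(\Phi\mathbf x)=\tau$, and $\ell(V\mathbf y)\le\ell(\mathbf y)+\|V0\|$ for every nonexpansive $V$.

We first treat the average $\boldsymbol\omega=\frac1k\sum_jT_j\mathbf x$. We have
$$\tau-\|W0\|\le\ell(\boldsymbol\omega)\le\frac1k\sum_j\ell(T_j\mathbf x),\qquad\ell(T_j\mathbf x)\le\|T_j0\|,$$
so all these numbers are finite. By Lemma 2.8, each $T_j\mathbf x$ has direction $\varphi$, and $\chi_{T_j}(\varphi)\ge\ell(T_j\mathbf x)$. By Lemma 2.7, $\boldsymbol\omega$ has direction $\varphi$. Moreover,
$$\frac1k\sum_j\chi_{T_j}(\varphi)\ge\ell(\boldsymbol\omega).\tag{3.4}$$

Next, we consider the levels of $W$. Put
$$\mathbf y^i=U_i\boldsymbol\omega,\qquad\mathbf s^i=S_i\mathbf y^{i+1},\qquad a_i=\ell(\mathbf y^i)-\ell(\boldsymbol\omega),\qquad b_i=\ell(\mathbf s^i)-\ell(\boldsymbol\omega).$$
Since $\mathbf y^i=(1-\gamma_i)\boldsymbol\omega+\gamma_i\mathbf s^i$, we have
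$$a_i\le\gamma_ib_i,\qquad b_i\le a_{i+1}+\|S_i0\|,\qquad a_{i+1}\le\|U_{i+1}0\|.\tag{3.5}$$
The number $a_1=\tau-\ell(\boldsymbol\omega)$ is finite. By induction, so are all the $a_i$ and $b_i$. Lemma 2.8, applied to $\boldsymbol\omega$ and the mappings $U_i$ and $S_iU_{i+1}$, shows that every $\mathbf y^i$ and every $\mathbf s^i$ has a direction.

We claim that all these directions equal $\varphi$. There are three cases.

(i) If $\gamma_i<1$, apply Lemma 2.7 to $\mathbf y^i=(1-\gamma_i)\boldsymbol\omega+\gamma_i\mathbf s^i$, with $\Delta=\gamma_ib_i-a_i$.

(ii) If $\gamma_i=1$ and $i\ge2$, then $S_i$ is tame. By Lemma 2.8, $\mathbf y^i=\mathbf s^i$ has the same direction as $\mathbf y^{i+1}$. By (W1), finitely many such steps lead to an index covered by (i).

(iii) If $\gamma_1=1$, then $\mathbf y^1=\mathbf s^1=\Phi\mathbf x$, and Lemma 2.9 applies.

This proves the claim. Hence (2.5), applied to $S_i$ and $\mathbf y^{i+1}$, gives $\chi_{S_i}(\varphi)\ge b_i-a_{i+1}$. Together with (3.5), this yields
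$$w_i\chi_{S_i}(\varphi)\ge w_{i-1}a_i-w_ia_{i+1}.$$
Summing, and using (3.5) and (2.1), we find that
$$\sum_{i=1}^nw_i\chi_{S_i}(\varphi)\ge a_1-w_na_{n+1}\ge\tau-\ell(\boldsymbol\omega)-t_n.$$
Let $n\to\infty$ and add (3.4). We obtain $\Psi(\varphi)\ge\tau$, so equality holds throughout (3.3) for this $\varphi$. This proves (3.1). Inequality (3.2) follows because $\chi_V(\varphi)\le\tau(V)$ whenever $\|\varphi\|\le1$.

Finally, let $\mathscr C=X$ and $v\in X$. Replacing $S_1$ by $S_1-v/\gamma_1$ preserves the hypotheses. It replaces $\Phi$ by $\Phi-v$ and $\Sigma$ by $\Sigma-v$. Consequently,
$$\operatorname{dist}(v,R(\Phi))=\operatorname{dist}(v,\Sigma)=\operatorname{dist}(v,\operatorname{conv}\Sigma),\quad\forall v\in X,$$
and the three sets have the same closure. □

The choice $k=1$, $T_1=I$ gives $\Phi=W$. A finite composition is also a $W$-mapping:
$$W=S_1\cdots S_m\quad\text{if }\gamma_1=\cdots=\gamma_m=1\text{ and }\gamma_i=\tfrac12,\ S_i=I\text{ for }i>m.\tag{3.6}$$

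The next theorem shows that the assumption on the space is exact.

**Theorem 3.2.** *Let $X$ be a Banach space, and fix weights $\gamma_i\in(0,1)$ satisfying (W1). The following statements are equivalent.*

(a) *$X^*$ is strictly convex.*

(b) *$\overline{R(W)}=\overline{\sum_iw_iR(S_i)}$ for every family of nonexpansive mappings $S_i:X\to X$ satisfying (W2).*

(c) *$\tau(W)=0$ for every such family in which each $S_i$ has a fixed point.*

(d) *$\tau(V_1V_2)=0$ whenever $V_1,V_2:X\to X$ are averaged and each has a fixed point.*

*Proof.* Theorem 3.1 and (3.6) show that (a) implies (b) and (d). Clearly (b) implies (c). We assume that (a) fails and disprove (c) and (d). The device of composing a functional with a polygonal curve is taken from [13].

Choose distinct functionals $\varphi,\psi$ of norm one with $\|\varphi+\psi\|=2$. They are linearly independent, so there are $p,q\in X$ with
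$$\varphi(p)=\psi(q)=0,\qquad\psi(p)=\varphi(q)=1.$$
Put $\delta=\gamma_2/2$. For $m\ge1$, choose a unit vector $u_m$ with $(\varphi+\psi)(u_m)\ge2-\delta2^{-m}$. Let $\Gamma:\mathbb R\to X$ be the continuous curve that vanishes on $(-\infty,0]$ and has derivative $u_m$ on $(m-1,m)$. It is $1$-Lipschitz, and
$$\varphi(\Gamma(t))\ge t-\delta,\qquad\psi(\Gamma(t))\ge t-\delta,\quad\forall t\in\mathbb R.$$
Define
$$S_1x=\Gamma(\varphi(x))+p,\qquad S_2x=\Gamma(\psi(x))+q,\qquad S_i=I\quad(i\ge3).$$
These mappings are nonexpansive, $S_1p=p$ and $S_2q=q$. For all $x\in X$,
$$\begin{aligned}\varphi(S_1x)&\ge\varphi(x)-\delta,&\psi(S_1x)&\ge\varphi(x)+1-\delta,\\ \psi(S_2x)&\ge\psi(x)-\delta,&\varphi(S_2x)&\ge\psi(x)+1-\delta.\end{aligned}\tag{3.7}$$

Let $\theta=(1-\gamma_2)\varphi+\gamma_2\psi$. From (3.7), we get
$$\theta(S_1U_2x)\ge\varphi(U_2x)+\gamma_2-\delta\ge\theta(x)+2\gamma_2-(1+\gamma_2)\delta\ge\theta(x)+\gamma_2.$$
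Hence $\|Wx-x\|\ge\theta(Wx-x)\ge\gamma_1\gamma_2$ for every $x$, and (c) fails.

Now let $V_i=\frac12(I+S_i)$, $\theta_1=\frac13\varphi+\frac23\psi$ and $\theta_2=\frac23\varphi+\frac13\psi$. Again by (3.7),
$$\theta_1(V_1y)\ge\theta_2(y)+\frac13-\frac\delta2,\qquad\theta_2(V_2x)\ge\theta_1(x)+\frac13-\frac\delta2.$$
Thus $\tau(V_1V_2)\ge\frac23-\delta>0$, and (d) fails. □

Condition (W2) is also sharp, even if the existence of $W$ is assumed.

**Proposition 3.3.** *Let $\gamma_i\in(0,1)$ satisfy (W1), and let $d_i\ge0$ satisfy $\sum_iw_id_i=\infty$. There are nonexpansive mappings $S_i:\mathbb R\to\mathbb R$ with $|S_i0|\le d_i$ such that every finite subfamily has a common fixed point, all the limits $U_i$ exist, and $\tau(W)\ge1$.*

*Proof.* Put $S_ix=x+\min\{d_i,(1/w_i-x)^+\}$. This mapping is nondecreasing and nonexpansive, and it fixes every point of $[1/w_i,\infty)$.

Fix $x$ and write $a_{n,i}=w_{i-1}(U_{n,i}x-x)$. Then $a_{n,n+1}=0$ and
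$$a_{n,i}=a_{n,i+1}+\min\{w_id_i,\ (1-w_ix-a_{n,i+1})^+\}.$$
It follows that $0\le a_{n,i}\le1+|x|$. Since the $S_i$ are nondecreasing and $S_i\ge I$, the numbers $a_{n,i}$ are nondecreasing in $n$. So the limits $a_i=\lim_na_{n,i}$ exist, and they satisfy the same recursion.

In particular, $a_i$ decreases to some $a\ge0$, and
$$\sum_i\min\{w_id_i,\ (1-w_ix-a_{i+1})^+\}=a_1-a<\infty.$$
If $a<1$, the second entry of the minimum tends to $1-a>0$. The series then diverges, which is a contradiction. Hence $Wx-x=a_1\ge a\ge1$. □

**Remark 3.4.** Tameness cannot be omitted when $\gamma_i=1$. The reflections $S_1x=-x$ and $S_2x=1-x$ of $\mathbb R$ have fixed points, but $S_1S_2x=x-1$.

## 4. Applications and Numerical Examples

We begin with the consequences for finitely many mappings. For averaged mappings on a whole Hilbert space, the first corollary is the result of Bauschke and Moursi [7].

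**Corollary 4.1.** *Let $X^*$ be strictly convex. Let $V_1,\dots,V_m:\mathscr C\to\mathscr C$ be nonexpansive, with $V_2,\dots,V_m$ tame. Then*
$$\tau(V_1\cdots V_m)=\operatorname{dist}\big(0,R(V_1)+\cdots+R(V_m)\big).$$
*If $\mathscr C=X$, then (1.3) holds.*

*Proof.* Combine Theorem 3.1 with (3.6). □

A mapping $V$ is *asymptotically regular* if $V^{n+1}x-V^nx\to0$ for every $x$.

**Corollary 4.2.** *Let $X^*$ be strictly convex.*

(1) *If $\gamma_i\in(0,1)$ and (W1), (W2) hold, then for every $x\in\mathscr C$,*
$$\lim_n\|W^{n+1}x-W^nx\|=\operatorname{dist}\Big(0,\sum_iw_iR(S_i)\Big).$$

(2) *A finite composition of asymptotically regular, strongly nonexpansive self-mappings of $\mathscr C$ is asymptotically regular.*

(3) *If $X$ is also uniformly convex, then every finite composition of sunny nonexpansive retractions of $\mathscr C$ is asymptotically regular.*

*Proof.* Statement (1) follows from Theorem 3.1 and Lemma 2.4. Compositions of strongly nonexpansive mappings are strongly nonexpansive [17], so Corollary 4.1 and Lemma 2.4 give (2).

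A sunny nonexpansive retraction $Q$ satisfies $Q((1-t)x+tQx)=Qx$ for $t\in[0,1]$, so it is firmly nonexpansive. In a uniformly convex space, it is then strongly nonexpansive [17]. Since $Q^2=Q$, statement (3) follows from (2). □

Statement (3) extends Bauschke's theorem [5] to uniformly convex smooth spaces, including $L^p$ for $1<p<\infty$.

We now return to algorithm (1.1). Let $\Upsilon_1,\dots,\Upsilon_k$ satisfy (C1)–(C4), and let $A_j:\mathscr C\to\mathscr H$ be $\mu_j$-inverse strongly monotone. Fix $0<r<2\min_j\mu_j$, and put $T_j=J_r^{\Upsilon_j}(I-rA_j)$. Then $Fix(T_j)=GEP(\Upsilon_j,A_j)$. By Lemma 2.1,
$$\begin{aligned}\|T_jx-T_jy\|^2\le{}&\|x-y\|^2-r(2\mu_j-r)\|A_jx-A_jy\|^2\\&-\|(x-y)-r(A_jx-A_jy)-(T_jx-T_jy)\|^2,\end{aligned}$$
so $T_j$ is strongly nonexpansive.

The next result needs no common solution. In exchange, its conditions on $r_n$ and $\alpha_n$ are stronger than those in [1].

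**Corollary 4.3.** *In this setting, let $0<\gamma_i\le l<1$, assume (W2), and let $f:\mathscr C\to\mathscr C$ be a contraction with constant $\kappa\in[0,1)$. Let $\{x_n\}$ be generated by (1.1) from $x_1\in\mathscr C$, with $r_n\equiv r$ and $0\le\beta_n\le b<1$. Suppose that $\alpha_n\in(0,1)$ decreases to zero and*
$$M:=\limsup_n\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\infty.$$
*Then, with $d=\operatorname{dist}(0,\Sigma)$,*
$$d\le\liminf_n\|x_n-\Phi x_n\|\le\limsup_n\|x_n-\Phi x_n\|\le\frac{1+\kappa}{1-\kappa}\Big(1+\frac M{(1-\kappa)(1-b)}\Big)d.\tag{4.1}$$
*Thus $x_n-\Phi x_n\to0$ if and only if $0\in\overline\Sigma$. This is the case whenever each of the sets $Fix(S_i)$ and $GEP(\Upsilon_j,A_j)$ is nonempty.*

*Proof.* By Theorem 3.1, $\tau(\Phi)=d$, which gives the lower bound. Put $c=1-\kappa$, $T=\frac1k\sum_jT_j$ and
$$G_nx=W_n\big(\alpha_nf(W_nx)+(1-\alpha_n)Tx\big).$$
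Then $x_{n+1}=\beta_nx_n+(1-\beta_n)G_nx_n$. The mapping $G_n$ has Lipschitz constant $1-c\alpha_n$, and $G_n\to\Phi$ pointwise. Also $1/\alpha_n=O(n)$, so $\sum\alpha_n=\infty$.

We first bound the growth of $x_n$. Given $d'>d$, choose $p\in\mathscr C$ with $\|\Phi p-p\|<d'$. For large $n$,
$$\|x_{n+1}-p\|\le\big(1-c\alpha_n(1-\beta_n)\big)\|x_n-p\|+(1-\beta_n)d'\le\max\Big\{\|x_n-p\|,\frac{d'}{c\alpha_n}\Big\}.$$
Since $\alpha_n$ decreases to zero, we conclude that
$$\limsup_n\alpha_n\|x_n\|\le d/c,\qquad\|x_n\|=O(n).\tag{4.2}$$

There is a constant $K$ such that, for all $n$ and all $x\in\mathscr C$,
$$\|f(W_nx)-Tx\|\le(1+\kappa)\|x\|+K.$$
We also have
$$\|W_{n+1}x-W_nx\|\le w_{n+1}(2\|x\|+\|S_{n+1}0\|).$$
Because $w_n\le l^n$, this last bound is summable along points of norm $O(n)$. Consequently,
$$\|G_{n+1}x_{n+1}-G_nx_{n+1}\|\le(\alpha_n-\alpha_{n+1})\big((1+\kappa)\|x_{n+1}\|+K\big)+\eta_n=:\alpha_n\delta_n+\eta_n,$$
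where $\sum\eta_n<\infty$. By (4.2), $\limsup\delta_n\le M(1+\kappa)d/c$.

Set $\rho_n=\|x_n-G_nx_n\|$. Observe that
$$\|x_{n+1}-G_nx_{n+1}\|\le\beta_n\rho_n+(1-c\alpha_n)(1-\beta_n)\rho_n.$$
Hence $\rho_{n+1}\le(1-c(1-b)\alpha_n)\rho_n+\alpha_n\delta_n+\eta_n$, and Lemma 2.5 gives
$$\limsup_n\rho_n\le\frac{M(1+\kappa)d}{c^2(1-b)}.$$

Finally, (2.1) and (4.2) yield
$$\limsup_n\|G_nx_n-\Phi x_n\|\le\limsup_n\alpha_n\|f(W_nx_n)-Tx_n\|\le\frac{(1+\kappa)d}c.$$
Adding the last two estimates proves (4.1). If all the individual problems are solvable, then $0\in\Sigma$. □

If $f$ is constant and $\alpha_n=(n+1)^{-1/2}$, then $\kappa=M=0$, and the residuals converge to exactly $\operatorname{dist}(0,\Sigma)$.

We close with an example whose values can be computed in closed form. It uses the weights $\gamma_i=1/i$ from the example in [1]. Theorem 3.1 covers them, although $\gamma_1=1$.

**Example 4.4.** Let $\{u_i\}$ be the standard basis of $\ell^2$, and let $P$ be the projection onto the closed ball of radius $\rho$ about the origin. For arbitrary points $p_i\in\ell^2$, define
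$$S_ix=x-P(x-p_i)+u_i.$$
Each $S_i$ is nonexpansive, $\|S_i0\|\le1+\rho$, and $R(S_i)$ is the closed ball of radius $\rho$ about $u_i$.

Since $w_i=1/i!$, Theorem 3.1 shows that $\overline{R(W)}$ is the ball of radius $(\mathrm e-1)\rho$ about $\sum_iu_i/i!$. Therefore, for every choice of the points $p_i$,
$$\tau(W)=\bigg(\Big(\sum_{i\ge1}\frac1{(i!)^2}\Big)^{1/2}-(\mathrm e-1)\rho\bigg)^+\approx(1.1312-1.7183\,\rho)^+.$$

| $\rho$ | $0.25$ | $0.5$ | $0.75$ |
|---|---|---|---|
| $\tau(S_i)$ | $0.75$ | $0.5$ | $0.25$ |
| $\tau(W)$ | $0.7016$ | $0.2720$ | $0$ |

We see that $\tau(W)=0$ exactly when $\rho\ge\rho^*\approx0.6583$. For $\rho^*\le\rho<1$, the mapping $W$ has approximate fixed points although none of the $S_i$ does.

## References

[1] A. Abkar, M. Shekarbaigi, N. Aghamohammadi, A new iterative algorithm for solving a system of generalized equilibrium problems, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 46.

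[2] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001), 387–404.

[3] L. Zhang, Y. Hao, Fixed point methods for solving solutions of a generalized equilibrium problem, J. Nonlinear Sci. Appl. 9 (2016), 149–159.

[4] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[5] H.H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, Proc. Amer. Math. Soc. 131 (2003), 141–146.

[6] H.H. Bauschke, V. Martín-Márquez, S.M. Moffat, X. Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular, Fixed Point Theory Appl. 2012 (2012), Article ID 53.

[7] H.H. Bauschke, W.M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, Found. Comput. Math. 20 (2020), 1653–1666.

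[8] H. Brézis, A. Haraux, Image d'une somme d'opérateurs monotones et applications, Israel J. Math. 23 (1976), 165–186.

[9] A. Sipoș, The computational content of super strongly nonexpansive mappings and uniformly monotone operators, arXiv preprint, 2023.

[10] A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971), 235–240.

[11] S. Reich, On the asymptotic behavior of nonlinear semigroups and the range of accretive operators I, II, J. Math. Anal. Appl. 79 (1981), 113–126; 87 (1982), 134–146.

[12] S. Reich, The range of sums of accretive and monotone operators, J. Math. Anal. Appl. 68 (1979), 310–317.

[13] E. Kohlberg, A. Neyman, Asymptotic behavior of nonexpansive mappings in normed linear spaces, Israel J. Math. 38 (1981), 269–275.

[14] S. Gaubert, G. Vigeral, A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces, Math. Proc. Cambridge Philos. Soc. 152 (2012), 341–363.

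[15] L.P. Vlasov, Approximative properties of sets in normed linear spaces, Russian Math. Surveys 28 (1973), no. 6, 1–66.

[16] R.E. Bruck, Nonexpansive projections on subsets of Banach spaces, Pacific J. Math. 47 (1973), 341–355.

[17] R.E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, Houston J. Math. 3 (1977), 459–470.

[18] J.B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1–9.

[19] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[20] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[21] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.
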